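# Common shrinkage directions for principal component and partial least squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) shrinks in the principal directions, and partial least squares regression (PLSR) shrinks in the signal-to-noise ratio directions. We study how well one orthogonal system, allowed to depend on the data, can serve both methods, for a full-rank design and a single response. No system puts all their shrinkage factors in $[0,1]$, unless the least squares estimator is an eigenvector of $X'X$. However, one plane rotation of the principal directions puts all PCR, PLSR and ridge factors in $[-2,3]$, in any dimension. If the PCR factors must lie in $[-\varepsilon,1+\varepsilon]$, the best bound on the PLSR factors, in the worst case over dimensions and data, has exact order $1/(\sqrt\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. With the roles exchanged, the order is strictly larger: it lies between $1/\sqrt\varepsilon$ and $\log(1/\varepsilon)/\sqrt\varepsilon$.

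*Key words:* Shrinkage factors, partial least squares, principal component regression, maximal inequality, orthogonal polynomials.

*MSC:* 62J05, 62J07.

## 1 Introduction

Whether an estimator appears to shrink depends on the directions in which it is examined. In the principal directions, the shrinkage factors of ridge regression (RR) and principal component regression (PCR) lie in $[0,1]$, but those of partial least squares regression (PLSR) need not (Frank and Friedman, 1993). These PLSR factors were studied by Butler and Denham (2000), Lingjærde and Christophersen (2000), Krämer (2007) and Blazère et al. (2014). Foschi (2025) described their range for a given design. Druilhet and Mom (2008) used another orthogonal system, the signal-to-noise ratio (SNR) directions. They proved that PLSR and RR shrink in this system, and observed very large PCR factors in it.

In this paper, we ask how far a better choice of directions can improve their result. We show that exact shrinkage of both PCR and PLSR is impossible except for degenerate data, but that there is always a system in which all three methods have factors in $[-2,3]$. Our main result gives the sharp trade-off near the principal directions. Allowing the PCR factors to leave $[0,1]$ by a small $\varepsilon$ reduces the PLSR factors to order $1/(\sqrt\varepsilon\log(1/\varepsilon))$, and an explicit example shows that no system does better in the worst case. For the reverse trade-off, the order is exactly $1/\sqrt\varepsilon$ for one prescribed PCR estimator. For all PCR estimators at once, we determine it up to a logarithm. All the systems depend on the response, as the SNR directions do. We know of no earlier results on common systems for PCR and PLSR.

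The main tool is a dimension-free maximal inequality for the PLSR factors in the principal directions. The closest estimates that we know are those of Nemirovskii (1986), Hucker and Reiß (2024) and Hucker et al. (2025), which control a norm of the error of each iterate. Here, the worst number of components is chosen separately in each direction before summing.

## 2 Shrinkage in an orthogonal system

Let $X$ be a centered design with $p$ columns and let $y$ be the response. We assume that $S=X'X$ is positive definite and that $s=X'y\ne0$. We call $(S,s)$ a data set; every such pair arises from some $X$ and $y$. We write $e=\widehat\beta^{\rm OLS}=S^{-1}s$ and rescale $y$ so that $\|e\|=1$.

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Then
$$\widehat\beta^{\rm PCR}_k=\sum_{i\le k}(v_i'e)v_i,\qquad \widehat\beta^{\rm RR}_\gamma=(S+\gamma I)^{-1}s\quad(\gamma\ge0).$$
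The estimator $\widehat\beta_q^{\rm PLS}$ is the $S$-orthogonal projection of $e$ on $K_q={\rm span}(s,\dots,S^{q-1}s)$, with $\widehat\beta_0^{\rm PLS}=0$.

The shrinkage factor of a vector $b$ in the direction $w$ is $\alpha_{w,b}=w'b/w'e$. Factors $0/0$ are ignored, and other factors with zero denominator are infinite. A *system* $W$ is an orthonormal basis of $\mathbb R^p$, with signs chosen so that $w'e\ge0$ for $w\in W$. The *excess* of a family $\mathcal B$ in $W$ is
$$E(W,\mathcal B)=\inf\{a\ge0:\ \alpha_{w,b}\in[-a,1+a]\text{ for all }w\in W,\ b\in\mathcal B\}.$$
We write PCR and PLS for the families obtained by taking every number of components. We denote by ${\rm Box}(W)$ the set of vectors with zero excess in $W$. The box of the principal system contains all RR estimators and the regressions on any subset of the principal components.

The two trade-off functions are
$$
\begin{aligned}
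\Phi_{\rm PLS}(\varepsilon)&=\sup_{p,S,s}\ \inf\{E(W,{\rm PLS}):E(W,{\rm PCR})\le\varepsilon\},\\
\Phi_{\rm PCR}(\varepsilon)&=\sup_{p,S,s}\ \inf\{E(W,{\rm PCR}):E(W,{\rm PLS})\le\varepsilon\}.
\end{aligned}
$$

### 2.1 An obstruction to simultaneous shrinkage

Our lower bounds rest on an inequality in which the system does not appear.

**Lemma 1** *If $b$ and $\tilde b$ have excesses at most $a<\infty$ and $\tilde a<\infty$ in the same system, then*
$$(b+ae)'(e-\tilde b+\tilde ae)\ge0. \tag{1}$$

PROOF. Both vectors have nonnegative coordinates in that system. ∎

For projection estimators, shrinkage factors have the form of the weak values of Aharonov et al. (1988). The case $a=\tilde a=0$ corresponds to the familiar link between anomalous weak values and negative quasi-probabilities.

**Proposition 2** *If $e$ is not an eigenvector of $S$, no system gives zero excess to both PCR and PLS. For some data set, every system gives one of them an excess greater than $1/8$.*

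PROOF. Let $k$ be the first index with $v_k'e\neq0$. We have $\widehat\beta_1^{\rm PLS}=s/\theta$, where $\theta=s'Ss/s's<\lambda_k$. Hence
$$\widehat\beta_k^{\rm PCR}{}'(e-\widehat\beta_1^{\rm PLS})=(v_k'e)^2(1-\lambda_k/\theta)<0,$$
so (1) fails for $a=\tilde a=0$. For $S={\rm diag}(2,1)$ and $e=(1,\sqrt7)'/\sqrt8$, inequality (1) for these two estimators with $\tilde a=a$ reads $a^2+3a/10-7/120\ge0$. This forces $a>1/8$. ∎

### 2.2 Rotating a system

Large factors come from small denominators. The next lemma changes the denominators at a controlled cost. Coordinates are taken in $W$.

**Lemma 3** *Let $f_i\ge e_i\ge 0$ for all $i$, and suppose that $Z=\|f\|\le\sqrt2$. There is a system $\widetilde W=(\tilde w_i)$, obtained from $W$ by one plane rotation, with the following properties.*

*a) If $f_i>0$, then for every $b$,*
$$\alpha_{\tilde w_i,b}=Z\,b_i/f_i+\xi_i'b,\qquad\text{where }\ \|\xi_i\|^2\le Z,\quad 1-Z\le\xi_i'e\le1. \tag{2}$$
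*If $f_i=0$, then $\tilde w_i=w_i$.*

*b) $E(\widetilde W,{\rm Box}(W))\le Z^2-1$.*

*c) If $|b_i|\le Mf_i$ for all $i$, then the factors of $b$ in $\widetilde W$ have modulus at most $ZM+\sqrt Z\|b\|$.*

PROOF. Put $\bar f=f/Z$ and $c=e'\bar f\ge1/Z$. Reflecting in $e^\perp$ and then in $(e+\bar f)^\perp$ gives the rotation
$$Ub=b+2(b'e)\bar f-\frac{b'(e+\bar f)}{1+c}(e+\bar f),$$
which sends $e$ to $\bar f$. Set $\tilde w_i=U'w_i$. If $f_i=0$, then $w_i$ is orthogonal to $e$ and $f$, so it is fixed. Otherwise $\alpha_{\tilde w_i,b}=(Ub)_i/\bar f_i$. This is the expression in (2), with
$$\xi_i=2e-(1+g_i)\frac{Ze+f}{Z+e'f},\qquad g_i=\frac{Ze_i}{f_i}\in[0,Z].$$
We have $\xi_i'e=1-g_i$ and
$$\|\xi_i\|^2=-4g_i+\frac{2(1+g_i)^2}{1+c}\le-4g_i+\frac{2Z(1+g_i)^2}{Z+1}.$$
The last expression is convex in $g_i$. Its values at $0$ and $Z$ are $2Z/(Z+1)$ and $2Z(Z-1)$, both at most $Z$. This proves a), and c) follows.

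For b), let $0\le b_j\le e_j$ for all $j$. Since $1+g_i\le Z+e'f$,
$$\alpha_{\tilde w_i,b}\ge2b'e-b'(Ze+f)=-b'\big((Z-1)e+(f-e)\big).$$
The right side is at least $-(Z-1)-(e'f-1)\ge-2(Z-1)\ge1-Z^2$. Applying this to $e-b$ gives the upper bound. ∎

## 3 Shrinkage factors near the principal directions

In this section, $e_i=v_i'e\ge0$.

### 3.1 The PLS path

We first recall the orthogonal polynomial description of PLSR, which goes back to Hestenes and Stiefel (1952). Let $\mu=\sum_i\lambda_i^2e_i^2\,\delta_{\lambda_i}$, and let $q^*$ be its number of atoms. For $0\le q\le q^*$,
$$d_q:=e-\widehat\beta_q^{\rm PLS}=r_q(S)e.$$
Here $r_q$ has degree $q$, satisfies $r_q(0)=1$, and is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. Its zeros are real and positive. By interlacing, the same is true of the zeros of any convex combination of $r_q$ and $r_{q+1}$ (Hucker and Reiß, 2024, Lemma 4.5).

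The SNR directions are $w^{\rm SNR}_{j+1}=r_j(S)s=Sd_j$, for $0\le j<q^*$. They form an orthogonal basis of $K_{q^*}$, which contains $e$. Normalising and completing them gives the SNR system. Put
$$R_j=d_j'Sd_j,\qquad h_j=\|w_{j+1}^{\rm SNR}\|^{-2}.$$
Then $R_0>\dots>R_{q^*}=0$, and the nested projections give
$$w_{j+1}^{\rm SNR}{}'\widehat\beta_q^{\rm PLS}=(R_j-R_q)_+ \tag{3}$$
(Druilhet and Mom, 2008, Lemmas 3 and 4). The SNR factors of $\widehat\beta^{\rm PLS}_q$ are therefore $(1-R_q/R_j)_+\in[0,1]$. Parseval's identity now yields
$$\sum_{j<q^*}h_jR_j^2=1,\qquad\|d_q-e/2\|\le1/2. \tag{4}$$

We interpolate linearly between consecutive estimators, as Hucker and Reiß (2024) do, but use the values $R_q$ as knots. For $0\le x\le R_0$, let
$$P_x(\lambda)=1-\lambda\sum_{j<q^*}h_j(R_j-x)_+\,r_j(\lambda),\qquad Q_q=\sum_{j\le q}h_jr_j .$$
A polynomial $g$ of degree less than $q^*$ is determined by $g(S)s$, so (3) gives $P_{R_q}=r_q$. Consequently,
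$$r_q-r_{q+1}=(R_q-R_{q+1})\,\lambda Q_q. \tag{5}$$
For $R_{q+1}<x<R_q$, the polynomial $P_x$ is a convex combination of $r_q$ and $r_{q+1}$, and $\partial_xP_x=\lambda Q_q$.

### 3.2 A maximal inequality for PLSR

The first lemma bounds the variation of $P_x^2$ at large eigenvalues. The second bounds $P_x$ at small eigenvalues. Both are suggested by reading (5) as the equation of a string with point masses, and they adapt the Green function and growth estimates of that theory (Kac and Krein, 1974).

**Lemma 4** *For $z>0$ and $R_{q+1}<x<R_q$,*
$$\sum_{i:\,\lambda_i\ge z}e_i^2\,\big|\partial_x\big(P_x(\lambda_i)^2\big)\big|\le\frac2z.$$

PROOF. Write $Q=Q_q$ and $D=R_q-R_{q+1}$, and let $r$ be either $r_q$ or $r_{q+1}$. Define
$$A=\int\frac{r^2}{\lambda+z}\,d\mu,\qquad B=\int\frac{\lambda Q^2}{\lambda+z}\,d\mu,\qquad C=\int\frac{rQ}{\lambda+z}\,d\mu .$$
Since $Q(-z)>0$, we may put $k=r(-z)/Q(-z)$. Then $G=(r-kQ)/(\lambda+z)$ is a polynomial of lower degree than $r$. Hence $\int rG\,d\mu=0$, that is, $A=kC$.

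Next,
$$\int\lambda QG\,d\mu=\int rQ\,d\mu-zC-kB. \tag{6}$$
By (5), $\lambda Q$ is orthogonal to polynomials of degree less than $q$. Also, $\int r_qQ\,d\mu=1$ and $\int r_{q+1}Q\,d\mu=0$.

If $r=r_q$, the left side of (6) is zero. If $r=r_{q+1}$, then (5) shows that $G+DQ$ has degree less than $q$. The left side of (6) is then
$$-D\int\lambda Q^2d\mu=-\int(r_q-r_{q+1})Q\,d\mu=-1.$$
In both cases $kB=1-zC$. Therefore
$$AB=C(1-zC)\le\frac1{4z}.$$

For $\lambda\ge z$, we have $1/\lambda\le(2/\sqrt z)\sqrt\lambda/(\lambda+z)$. By the Cauchy–Schwarz inequality,
$$\int_{\lambda\ge z}\frac{|rQ|}\lambda\,d\mu\le\frac2{\sqrt z}\sqrt{AB}\le\frac1z .$$
By convexity, this also holds with $P_x$ in place of $r$. The sum in the lemma is twice the resulting integral. ∎

**Lemma 5** *Let*
$$t(x)=\sum_jh_j(R_j-x)_+,\qquad\tau(x)=\frac2{\sqrt x}\sum_{j:\,R_j>x}h_jR_j^{3/2}.$$
*Then $\int_0^{R_0}t=1/2$ and $\int_0^{R_0}\tau=4$. Moreover, for $R_{q+1}<x<R_q$ and $\lambda>0$:*

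*a) $|P_x(\lambda)|\le1$ if $\lambda\le2/t(x)$;*

*b) $|P_x(\lambda)|\le\exp\big(2\sqrt{\lambda\tau(x)}\big)$.*

PROOF. The integrals follow from (4). Write $P_x(\lambda)=\prod_l(1-\lambda/\theta_l)$ with $\theta_l>0$. Since $\sum_l1/\theta_l=-P_x'(0)=t(x)$, every factor lies in $[-1,1]$ when $\lambda\le2/t(x)$. This proves a).

For b), evaluate all polynomials at $\lambda$. For $j\le q$, put
$$a_j=h_jR_j^{3/2},\qquad b_j=\frac{R_j-\max(x,R_{j+1})}{R_j^{3/2}},\qquad Y_j=R_j^{3/2}|Q_j|,$$
and set $Y_{-1}=0$. Since $R_j$ decreases, the definition of $Q_j$ and (5) give
$$Y_j\le Y_{j-1}+a_j|r_j|,\qquad|r_{j+1}|\le|r_j|+\lambda b_jY_j,$$
where $r_{q+1}$ is replaced by $P_x$ at the last step.

For $\kappa>0$, the numbers $N_j=\max(|r_j|,\kappa Y_{j-1})$ thus satisfy $N_0=1$ and
$$N_{j+1}\le(1+\kappa a_j)(1+\lambda b_j/\kappa)N_j.$$
Hence $\log|P_x|\le\kappa\sum a_j+(\lambda/\kappa)\sum b_j$. Finally, $\sum b_j\le\int_x^\infty u^{-3/2}du=2/\sqrt x$, and minimising over $\kappa$ gives b). ∎

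Let $r_i^*=\max_{0\le q\le q^*}|r_q(\lambda_i)|$. When $e_i\ne0$, this is the largest distance between 1 and a PLSR factor in the direction $v_i$. Define
$$T(M)=\sum_ie_i^2\big(r_i^{*2}-M^2\big)_+.$$

**Proposition 6** *For every data set, $T(1)\le1/2$, and $T(M)\le32/(\log M)^2$ for all $M>1$.*

PROOF. Let $M\ge1$, and suppose that $|P_x|\le M$ on $[0,z(x)]$ for almost every $x$. The function $x\mapsto(P_x(\lambda_i)^2-M^2)_+$ is Lipschitz and vanishes at $R_0$. Hence
$$\big(r_i^{*2}-M^2\big)_+\le\int_0^{R_0}\big|\partial_x\big(P_x(\lambda_i)^2\big)\big|\,\mathbf 1_{\{\lambda_i\ge z(x)\}}\,dx .$$
Multiplying by $e_i^2$, summing, and using Lemma 4, we get $T(M)\le\int_0^{R_0}2\,dx/z(x)$. By Lemma 5, we may take $z=2/t$ when $M=1$, and $z=(\log M)^2/(4\tau)$ when $M>1$. ∎

In particular, for $M>1$, the principal directions in which some PLSR factor differs from 1 by more than $2M$ carry at most a fraction $11/(M\log M)^2$ of $\|\widehat\beta^{\rm OLS}\|^2$.

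### 3.3 Common directions for PCR, RR and PLSR

**Proposition 7** *For every data set, each of the following is achieved by one plane rotation of the principal system.*

*a) All PCR and RR factors lie in $[-1/2,3/2]$, and all PLSR factors lie in $[-2,3]$.*

*b) For a given $0<\varepsilon\le1/2$, all PCR and RR factors lie in $[-\varepsilon,1+\varepsilon]$, and the excess of PLS is at most $72/(\sqrt\varepsilon\log(1/\varepsilon))$.*

*The bounds for PCR and RR hold for the whole box of the principal system.*

PROOF. We apply Lemma 3 with
$$f_i=e_i\max(1,r_i^*/M),\qquad\text{so that}\qquad Z^2=1+T(M)/M^2 .$$
The excess of the box is at most $T(M)/M^2$. The coordinates of every $d_q$ are bounded in modulus by $Mf_i$, and $\alpha_{w,\widehat\beta_q^{\rm PLS}}=1-\alpha_{w,d_q}$.

For a), take $M=1$, so that $Z^2\le3/2$. By (2) and (4), the factors of $d_q$ lie between
$$-Z-\frac{Z-1}2-\frac{\sqrt Z}2>-2\qquad\text{and}\qquad Z+\frac12+\frac{\sqrt Z}2<3 .$$

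For b), put $L=\log(1/\varepsilon)$ and $M=24/(\sqrt\varepsilon L)$. Since $24\exp(L/4)\ge L$, we have $M\ge\varepsilon^{-1/4}$, and so $M\log M\ge6/\sqrt\varepsilon$. Proposition 6 gives $Z^2-1\le\varepsilon$. By Lemma 3c), the factors of $d_q$ have modulus at most $ZM+\sqrt Z\le3M$. ∎

### 3.4 An extremal example

We now show that no system, however it is constructed, improves the order in Proposition 7b).

**Proposition 8** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$\frac c{\sqrt\varepsilon\,\log(1/\varepsilon)}\le\Phi_{\rm PLS}(\varepsilon)\le\frac{72}{\sqrt\varepsilon\,\log(1/\varepsilon)} .$$
*The lower bound already holds for the pair $\widehat\beta_1^{\rm PCR}$, $\widehat\beta_{p-1}^{\rm PLS}$, for a data set with $p\le\log(1/\varepsilon)$.*

PROOF. Only the lower bound remains. Let $p$ be even and $S={\rm diag}(\nu_1,\dots,\nu_p)$, with $\nu_j=(2j-1)^2$. The first principal direction is thus the last coordinate.

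The Lagrange weights for extrapolation to zero are $\ell_j=\prod_{k\ne j}\nu_k/(\nu_k-\nu_j)$. From $\nu_k-\nu_j=4(k-j)(k+j-1)$, we obtain
$$\frac{\ell_j}{\ell_1}=\frac{(-1)^{j-1}}{2j-1}\binom{2p-1}{p-j}\Big/\binom{2p-1}{p-1}. \tag{7}$$
Wallis's product gives $1\le\ell_1\le4/\pi$. Define
$$\rho_j=\frac{|\ell_j|}{\ell_1(2j-1)}\quad(j<p),\qquad\rho_p=\frac{\ell_p^2}{\ell_1^2\nu_p},\qquad\omega=\sum_{j<p}\rho_j,$$
and choose the coordinates of $e$ so that $e_j^2=\rho_j/(\omega+\rho_p)$. By (7), $\rho_1=1$ and $\rho_j\le(2j-1)^{-2}$. Hence $1\le\omega\le\omega+\rho_p\le\pi^2/8$.

A polynomial of degree at most $p-1$ can take arbitrary values $x_j$ at the $\nu_j$, and its value at zero is then $\sum\ell_jx_j$. Thus the values $x_j=r_{p-1}(\nu_j)$ minimise $\sum\nu_j\rho_jx_j^2$ subject to $\sum\ell_jx_j=1$. (The case of $p-1$ components was also made explicit by Butler and Denham, 2000.) The solution is
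$$x_j=\frac{\ell_j}{D\nu_j\rho_j},\qquad D=\sum_j\frac{\ell_j^2}{\nu_j\rho_j}=\ell_1^2(\omega+1).$$
In particular, $x_p=1/((\omega+1)\ell_p)<0$. Writing $\delta_p=e_p^2$, we get
$$\sqrt{\delta_p}\,|x_p|=\frac1{(\omega+1)\,\ell_1\,(2p-1)\sqrt{\omega+\rho_p}}\ge\frac1{7p}. \tag{8}$$

By (7), $\rho_p=(2p-1)^{-4}\binom{2p-1}{p-1}^{-2}$. The binomial coefficient is multiplied by a number in $[3,4]$ when $p$ increases by one. It follows that
$$\delta_p\le\exp(-p),\qquad\frac{\delta_p}{\delta_{p+2}}\le4^4\Big(\frac73\Big)^4\frac{\pi^2}8<10^4 .$$
For $\varepsilon\le\delta_2$, choose the largest even $p$ with $\delta_p\ge\varepsilon$. Then $p\le\log(1/\varepsilon)$ and $\delta_p\le10^4\varepsilon$.

Suppose that a system gives excess at most $\varepsilon$ to $b=\widehat\beta_1^{\rm PCR}$ and excess $M<\infty$ to $\widehat\beta^{\rm PLS}_{p-1}$. We have $b'e=\delta_p$, $b'd_{p-1}=\delta_px_p$ and $e'd_{p-1}\le1$. Lemma 1 gives
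$$0\le\delta_px_p+M\delta_p+\varepsilon+\varepsilon M .$$
Using $\varepsilon\le\delta_p$ and (8), we conclude that
$$M\ge\frac{|x_p|-1}2\ge\frac1{1400\sqrt\varepsilon\,\log(1/\varepsilon)}-\frac12 .$$
This proves the lower bound for small $\varepsilon$. ∎

The same example shows that the order in Proposition 6 is sharp. Given a large $M$, take the first even $p$ with $|x_p|\ge2M$. By (8), $p=O(\log M)$ and $T(M)\ge\frac34\delta_px_p^2\ge3/(196p^2)$.

## 4 Shrinkage factors when PLSR is favoured

We now keep the shrinkage property of PLSR proved by Druilhet and Mom (2008), up to $\varepsilon$, and ask how small the PCR factors can be made.

**Proposition 9** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*a) For some data set with $p=2$, every system in which $\widehat\beta_1^{\rm PLS}$ has excess at most $\varepsilon$ gives $\widehat\beta_1^{\rm PCR}$ an excess of at least $c/\sqrt\varepsilon$.*

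*b) For every data set and each prescribed $k$, some system gives excess at most $\varepsilon$ to all PLSR and RR estimators, and excess at most $3/\sqrt\varepsilon$ to $\widehat\beta_k^{\rm PCR}$.*

*c) $c/\sqrt\varepsilon\le\Phi_{\rm PCR}(\varepsilon)\le C\log(1/\varepsilon)/\sqrt\varepsilon$.*

PROOF. For a), let $\eta=\sqrt\varepsilon$, $S={\rm diag}(1+\eta,1-\eta)$ and $e=(1,1)'/\sqrt2$. Then $\widehat\beta_1^{\rm PLS}=s\,(1+\eta^2)/(1+3\eta^2)$. With $b=\widehat\beta_1^{\rm PCR}$, we have
$$b'e=\frac12,\qquad e'd_1=\frac{2\eta^2}{1+3\eta^2},\qquad b'd_1=-\frac{\eta(1-\eta)^2}{2(1+3\eta^2)} .$$
If $b$ has excess $M$, Lemma 1 gives $0\le b'd_1+\eta^2/2+3M\eta^2$. Hence $M\ge(1-o(1))/(6\eta)$ as $\eta\to0$.

For b), the box of the SNR system contains all PLSR estimators, by (3), and all RR estimators (Druilhet and Mom, 2008, Proposition 7). Apply Lemma 3 to this system, with $b=\widehat\beta_k^{\rm PCR}$ and $f_i=\max(e_i,\sqrt\varepsilon\,|b_i|)$ in SNR coordinates. Since $\|b\|\le1$, we have $Z^2\le1+\varepsilon$. The box then has excess at most $\varepsilon$, and the factors of $b$ have modulus at most $Z/\sqrt\varepsilon+\sqrt Z\le3/\sqrt\varepsilon$.

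The lower bound in c) follows from a). The upper bound is proved in the appendix. ∎

## 5 Discussion

The factors of PLSR in the principal system, and those of PCR in the SNR system, can be arbitrarily large. Their size is mostly an effect of these two systems. The smallest excess that can be guaranteed to PCR, PLSR and RR together, for all data sets, is an absolute constant between $1/8$ and $2$. These statements concern the geometry of the estimators for given data and do not compare their risks.

The two methods are not symmetric. By Propositions 8 and 9, $\Phi_{\rm PCR}(\varepsilon)/\Phi_{\rm PLS}(\varepsilon)$ grows at least like $\log(1/\varepsilon)$. In the worst case, the erratic behaviour of PCR noticed by Druilhet and Mom (2008) is therefore harder to remove than the better-known expansion of PLSR. We have not determined the best common constant, nor whether the logarithm in Proposition 9c) is needed.

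## 6 Appendix

We prove the upper bound in Proposition 9c). Let $0<\varepsilon\le1/9$ and $\delta=\varepsilon^6$. We construct a system in which PLS has excess at most $13\varepsilon$ and PCR has excess $O(\log(1/\varepsilon)/\sqrt\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/13$ then gives the result.

**Step 1: blocks.** Let $u_1,\dots,u_{q^*}$ be the unit SNR directions, and put
$$b_k=\sum_{j\le k}(u_j'e)u_j,\qquad\pi_k=\widehat\beta_k^{\rm PCR},\qquad b_0=\pi_0=0.$$
By (3), the SNR factors of a PLSR estimator form a nonincreasing sequence in $[0,1]$. Each PLSR estimator is therefore a convex combination of the $b_k$, so it suffices to control the $b_k$ and the $\pi_k$.

Both sequences have orthogonal increments whose squared norms sum to one. We call these squared norms masses. Cut each sequence into at most $2/\delta+1$ consecutive blocks, each of which is a singleton or has mass at most $\delta$. This is done by isolating the indices at which the cumulative mass reaches a new multiple of $\delta$.

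For each block $I$ of $(b_k)$, let $z_I$ be the normalised increment over $I$. The $z_I$ are orthonormal, and their span $V$ contains $e$.

**Step 2: a basis of $V^\perp$.** Let $(x_j)$ be a uniformly random orthonormal basis of $V^\perp$. Let $g$ and $\tilde g$ be standard Gaussian vectors in $V^\perp$ and $\mathbb R^p$ respectively. If $F\ge0$ is convex and homogeneous of degree two, polar coordinates and Jensen's inequality give
$$\mathbb E\sum_jF(x_j)=\mathbb EF(g)\le\mathbb EF(\tilde g). \tag{9}$$

Take first $F(x)=\max_k(x'\pi_k)^2$. Since $\tilde g'\pi_k$ is a martingale, Doob's inequality bounds (9) by 4.

Next, let $k(I)$ be the index preceding block $I$, and take
$$F(x)=\max_I\max_{k\in I}\big(x'(b_k-b_{k(I)})\big)^2,$$
where $I$ ranges over the blocks that are not singletons, and an empty maximum is zero. On $V^\perp$, this equals $\max_k(x'b_k)^2$, because $b_k\in V$ at the end of every block. If $I$ has mass $m_I$, Doob's $L^4$ inequality gives
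$$\mathbb EF(\tilde g)^2\le\sum_I3(4/3)^4m_I^2\le16\delta .$$
Hence $\mathbb EF(\tilde g)\le4\varepsilon^3$. Combining the two expectations, we can fix a basis such that
$$\sum_j\max_k(x_j'b_k)^2\le8\varepsilon^3,\qquad\sum_j\max_k(x_j'\pi_k)^2\le8. \tag{10}$$

**Step 3: PCR in the directions $z_I$.** We use the dyadic argument of Rademacher and Menshov. Group the blocks of $(\pi_k)$ dyadically, using $K=\lceil\log_2(2/\delta+1)\rceil+1$ levels. At the end of a block, $\pi_k$ is a sum of group increments $D$, with at most one from each level. Thus $(z_I'\pi_k)^2\le K\sum_D(z_I'D)^2$, where the sum runs over all groups. By Bessel's inequality, the right side sums over $I$ to at most $K^2$.

Any other $\pi_k$ is within $\sqrt\delta$ of the value preceding its block. Therefore
$$\sum_I\max_k(z_I'\pi_k)^2\le2K^2+2\delta(2/\delta+1)\le2K^2+6. \tag{11}$$

**Step 4: rotation.** Let $W$ consist of the $z_I$ and the $x_j$. Split $b_k=b_k^V+b_k^\perp$ along $V$ and $V^\perp$. Then $b_k^V\in{\rm Box}(W)$. Put $N=(2K^2+14)^{1/2}$ and, for $w\in W$,
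$$f_w=\max\Big(w'e,\ \frac1\varepsilon\max_k|w'b_k^\perp|,\ \frac{\sqrt\varepsilon}N\max_k|w'\pi_k|\Big).$$
By (10) and (11), $Z^2\le1+9\varepsilon\le2$, so Lemma 3 applies.

In the rotated system, $b_k^V$ has excess at most $9\varepsilon$. The coordinates of $b_k^\perp$ in $W$ are bounded by $\varepsilon f_w$, so $\|b_k^\perp\|\le\varepsilon Z$, and its factors have modulus at most $(Z+Z^{3/2})\varepsilon\le4\varepsilon$. Hence every $b_k$ has excess at most $13\varepsilon$. Finally, the factors of every $\pi_k$ have modulus at most $ZN/\sqrt\varepsilon+\sqrt Z$, and $N=O(\log(1/\varepsilon))$. ∎
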